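# The Degree Sequence Determines the Message Complexity of Decentralized Convex Optimization with Bounded Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $V$ agents on a connected graph with $E$ edges and degrees $d_1,\dots,d_V$, each holding a smooth convex loss and a private convex regularizer. Suppose that the solution has norm at most $R$ and that the optimal multiplier on every edge has norm at most $\Lambda$. With the remaining parameters fixed, the primal-dual framework of Rajawat and Kumar reduces the cumulative Bregman divergence to $\epsilon$ using $O(E^2/\epsilon)$ messages. We determine how far this count can be lowered. For every connected graph known to the agents and every $\epsilon\le\Lambda R/500$, the dimension-free minimax expected number of messages is

$$\Theta\Big(\big(\textstyle\sum_i d_i^{2/3}\big)^{3/2}\,\Lambda R/\epsilon\Big),$$

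with universal constants. The lower bound covers randomized black-box protocols in high dimension, even when messages have unlimited length and are heard by all agents. The upper bound is attained by a single token that carries one vector between neighbors and accepts stochastic and variance-reduced gradient estimators. Its constant is very large. Rings, grids, stars and bounded-degree expanders therefore all have complexity $\Theta(V^{3/2}\Lambda R/\epsilon)$. With exact gradients and long messages, the same characterization holds for objective error and disagreement, up to one logarithmic factor.

## 1. Introduction

When learning is carried out on battery-powered devices, every transmission has a price. Decentralized algorithms are usually compared by their number of communication rounds, but a round may involve every link of the network. Two algorithms with the same round count can therefore place very different loads on the devices. This paper studies the total number of messages.

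The nodes of a connected graph $\mathcal G=(\mathcal V,\mathcal E)$, with $V$ nodes and $E$ edges, must solve

$$\min_{x\in\mathbb R^n}\ \sum_{i\in\mathcal V}F_i(x),\qquad F_i=f_i+h_i. \tag{1.1}$$

Here $f_i$ is a smooth convex loss and $h_i$ is a convex regularizer, which may encode constraints. Only node $i$ can query these two functions.

Rajawat and Kumar [1] solve (1.1) by a primal-dual method with multipliers on the edges. Their analysis has an unusual form. It assumes a bound on each individual edge multiplier and measures error by the sum of the local Bregman divergences. Given these bounds, the graph enters the rate only through $V$ and $E$. With the remaining parameters fixed, their variance-reduced methods take $O(E/\epsilon)$ rounds of $2E$ messages each. We keep their assumption and their criterion, and ask which graph quantity should replace $E^2$.

**Table 1.** Representative results on communication in convex optimization.

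| References | Resource counted | Networks | Type of result |
|---|---|---|---|
| [1], [2], [3] | rounds | arbitrary | upper bounds |
| [4], [5] | rounds | selected graphs | lower bounds |
| [6]–[11] | activations or messages | arbitrary | upper bounds |
| [12] | component accesses | star | tight up to logarithms |
| This work | messages | every connected graph | tight up to constants |

Sliding methods [2, 3] attain $O(1/\epsilon)$ rounds while controlling local computation, but they use all links in each round. The lower bounds of [4, 5] concern rounds on particular graphs, and do not say how many links must be active. Asynchronous primal-dual methods [6, 7, 8] activate a few links at a time. Token methods [9, 10] move an iterate along a random walk, at rates that depend on how well the graph is connected. For graph-guided regularizers, the method of [11] sends two messages per iteration on average and takes $\tilde O(1/\epsilon^2)$ iterations. To our knowledge, none of these upper bounds is matched by a message lower bound on a general graph.

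The closest result is due to Woodworth and Srebro [12], who determine the randomized complexity of minimizing a sum of Lipschitz functions through proximal oracles. Read as a statement about a star network, it gives $V^{3/2}/\epsilon$ messages, up to logarithms. Simulating a star on another graph multiplies this cost by the typical distance to the hub, which is of order $V$ on a ring.

We show that this routing cost can be avoided on every graph. Define

$$S=\sum_{i\in\mathcal V}d_i^{2/3},\qquad \|d\|_{2/3}=S^{3/2}.$$

Let $R$ bound the solution and $\Lambda$ bound each edge multiplier, and suppose that the graph and the problem constants are known. For $\epsilon\le\Lambda R/500$ and unrestricted dimension, we prove that $\Theta(\|d\|_{2/3}\Lambda R/\epsilon)$ expected messages are necessary and sufficient. The lower bound allows every message to be posted on a shared blackboard, whereas the upper bound pays for every hop. Thus, for this problem class, a blackboard saves at most a constant factor.

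Hölder's inequality gives $\|d\|_{2/3}\le 2E\sqrt V$. The message bound of [1] can therefore be improved on every graph by a factor of order at least $E/\sqrt V$. Table 2 lists examples. The token is sequential, so we claim no improvement in the number of rounds.

**Table 2.** Messages needed for cumulative Bregman divergence $\epsilon$. All parameters other than the graph and $\epsilon$ are fixed.

| Network | Bound from [1] | Minimax order |
|---|---|---|
| ring, tree, planar graph, bounded-degree expander | $V^2/\epsilon$ | $V^{3/2}/\epsilon$ |
| $d$-regular graph | $d^2V^2/\epsilon$ | $dV^{3/2}/\epsilon$ |
| complete graph | $V^4/\epsilon$ | $V^{5/2}/\epsilon$ |
| clique on $V^{4/5}$ nodes attached to a path | $V^{16/5}/\epsilon$ | $V^2/\epsilon$ |

Several ingredients come from earlier work. The lower bound uses the odd–even splitting of a chain function [4], together with the flat links and random directions of [12]. On a tree of height one, our algorithm is a relative of Point-SAGA [13] and stochastic PDHG [14]. Splitting schemes organized along rooted trees also appear in [15]. Our tree is built from the random partitions of [16], in the spirit of the tree embeddings of [17].

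The new ingredients are a random-walk update whose Lyapunov function is exactly balanced on every tree edge, a tree embedding that loses no logarithm for the cost arising here, and a hard instance with one degree-weighted chain per node.

Sec. 2 presents the token algorithm on an arbitrary hierarchy of clusters. Sec. 3 selects the hierarchy and derives the upper bounds. Sec. 4 proves the lower bound.

*Notation:* Vectors carry the Euclidean norm. The neighbors of $i$ form the set $\mathcal N_i$, and $\partial\mathcal C$ is the set of edges with exactly one endpoint in $\mathcal C\subseteq\mathcal V$. We write $\operatorname{prox}_{\eta h}(y)=\arg\min_x\{h(x)+\|x-y\|^2/(2\eta)\}$. Constants hidden in the theorems are universal.

## 2. Decentralized Token Primal-Dual Algorithm

Throughout, $\mathcal G$ is simple, undirected and connected, and $V\ge2$.

**Assumption 2.1.** Each $f_i:\mathbb R^n\to\mathbb R$ is convex and $L_i$-smooth. Each $h_i$ is proper, closed and convex.

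**Assumption 2.2.** There are a point $x^\star$, subgradients $w_i^\star\in\partial h_i(x^\star)$ and multipliers $\lambda^\star_{ij}=-\lambda^\star_{ji}$ such that

$$p_i:=\nabla f_i(x^\star)+w_i^\star=\sum_{j\in\mathcal N_i}\lambda^\star_{ij},\qquad \|x^\star\|\le R,\qquad \|\lambda^\star_{ij}\|\le\Lambda .$$

These are the optimality conditions of [1]. For initialization at zero, the constant $W_1$ of [1] bounds $\|x^\star\|^2$, every $\|\lambda_{ij}^\star\|^2$ and the initial Bregman divergences. Our message upper bound does not need the last of these conditions, and our hard instances satisfy it. Antisymmetry of the multipliers gives

$$\sum_{i\in\mathcal V}p_i=0,\qquad \Big\|\sum_{i\in\mathcal C}p_i\Big\|\le\Lambda|\partial\mathcal C|\quad\text{for all }\mathcal C\subseteq\mathcal V. \tag{2.1}$$

### 2.1. Generic Token Primal-Dual Algorithm

A *hierarchy* is a sequence of nested partitions of $\mathcal V$, from the singletons at level $0$ to $\{\mathcal V\}$ at level $J$. We view it as a tree with root $o$. A tree vertex $u$ has a level $k(u)$, a cluster $\mathcal C_u$, and a *host* in $\mathcal V$ that performs its computations. Leaf $i$ is hosted by node $i$. Let $\ell_k\ge1$ bound the distance in $\mathcal G$ between the hosts of a level-$k$ vertex and its parent.

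Each $u\ne o$ has a rate $\omega_u>0$ and a dual vector $y_u$. We set $\omega_o=0$ and $y_o=0$. Each leaf $i$ also has a local rate $q_i\ge0$, and we set $q_u=0$ at other vertices. The total rate at $u$ is

$$N_u=\omega_u+q_u+\sum_{v\text{ child of }u}\omega_v .$$

The token carries a vector $a$ and has a mass that depends on its level. Choose $\mu>0$ and $\nu_0,\dots,\nu_{J-1}>0$ with $\sum_k\nu_k\le\mu$, and put

$$m_0=\mu,\qquad m_{k+1}=m_k+\nu_k,\qquad \theta_k=\frac{m_k\nu_k}{m_{k+1}} .$$

Then $m_J\le2\mu$ and $\nu_k/2\le\theta_k\le\nu_k$. When the token descends to level $k$, it leaves behind a copy of mass $\nu_k$. When it returns, it merges with this copy, and their difference updates the dual vector.

> **Algorithm 1: Token-PD**
>
> Start at $o$ with $a=a^1$ and $y_u=y_u^1$. At a vertex $u$ of level $k$, perform the following step with $\eta_u=1/(m_kN_u)$.
>
> 1. *Update.* If $u$ is not a leaf, set
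> $$a\leftarrow a-\eta_u\Big(\sum_{v\text{ child of }u}y_v-y_u\Big).$$
> If $u$ is leaf $i$, obtain an estimate $g$ of $\nabla f_i(a)$, set $a\leftarrow\operatorname{prox}_{\eta_ih_i}(a-\eta_i(g-y_i))$, and record $x_i\leftarrow a$.
>
> 2. *Move.* Using fresh randomness, do one of the following.
>    - With probability $\omega_v/N_u$, go to child $v$ and store $s_v\leftarrow a$.
>    - With probability $\omega_u/N_u$, go to the parent, set $y_u\leftarrow y_u+\theta_k\omega_u(s_u-a)$, and then set $a\leftarrow(m_ka+\nu_ks_u)/m_{k+1}$.
>    - With probability $q_u/N_u$, stay.
>
> An *excursion* ends whenever the token returns to $o$. Let $T_0$ be the first excursion by whose end all leaves have been visited. Run $T=\lceil N_o\rceil$ further excursions. Node $i$ outputs the average $\hat x_i$ of the values held by $x_i$ at the ends of these $T$ excursions.

The hosts at both ends of a tree edge see every vector that crosses it, so both can maintain $s_u$ and $y_u$. A message therefore contains one vector, a destination and a few counters. The counters record the number of completed excursions, the number of leaves visited, and $T_0$ once it is known. They allow each node to accumulate its average. Termination is announced with $V-1$ further messages.

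### 2.2. Message Complexity Analysis: Preliminaries

Define the divergences

$$D_{f_i}(x)=f_i(x)-f_i(x^\star)-\langle\nabla f_i(x^\star),x-x^\star\rangle,\qquad D_{h_i}(x)=h_i(x)-h_i(x^\star)-\langle w_i^\star,x-x^\star\rangle,$$

and let $D_i=D_{f_i}+D_{h_i}$. These functions are convex and nonnegative. Following [1], the error of the outputs is

$$\Delta=\sum_{i\in\mathcal V}\mathbb E\,D_i(\hat x_i).$$

Smoothness and convexity give $\|\nabla f_i(a)-\nabla f_i(x^\star)\|^2\le2L_iD_{f_i}(a)$. Combining this with the descent lemma and Young's inequality yields

$$D_{f_i}(a^+)\le2D_{f_i}(a)+L_i\|a^+-a\|^2. \tag{2.2}$$

The token's location is a reversible Markov chain with edge conductances $\omega_u$ and stationary measure proportional to $N_u$. We use two standard facts [18, Chs. 1 and 9].

- **(W1)** Started at $u$, the walk visits $v\ne u$ an expected $N_v/N_u$ times before it returns to $u$.
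- **(W2)** An excursion visits leaf $i$ with probability $\big(N_o\sum_u\omega_u^{-1}\big)^{-1}$, where the sum runs over the non-root vertices on the path from $i$ to $o$.

### 2.3. Analysis of Algorithm 1

This subsection uses $\sum_ip_i=0$, but not the bounds $R$ and $\Lambda$. Put $y_u^\star=\sum_{i\in\mathcal C_u}p_i$, so that $y_o^\star=0$. For $u\ne o$, put $\delta_u=(y_u-y_u^\star)/\omega_u$.

Call a non-root vertex *open* if the token is at that vertex or below it. When the token is at level $k$, define

$$\Psi=\frac{m_k}2\|a-x^\star\|^2+\sum_{v\ne o}\frac{\|\delta_v\|^2}{2\theta_{k(v)}}+\sum_{v\text{ open}}\Big[\frac{\nu_{k(v)}}2\|s_v-x^\star\|^2+\langle\delta_v,s_v-x^\star\rangle\Big].$$

Since $\theta_k\le\nu_k$, completing squares shows that $\Psi\ge0$.

**Lemma 2.3.** Consider a step at $u$ whose update changes $a$ to $a^+$, and let $\Psi^+$ be the value after the move. Take expectation over the move only. If $u$ is not a leaf, then $\mathbb E\Psi^+\le\Psi$. If $u$ is leaf $i$, then for some $w^+\in\partial h_i(a^+)$,

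$$N_i(\mathbb E\Psi^+-\Psi)=-\langle g+w^+-p_i,\,a^+-x^\star\rangle-\frac{\|a^+-a\|^2}{2\eta_i}. \tag{2.3}$$

*Proof.* Let $k=k(u)$. The update changes $\Psi$ by

$$m_k\langle a^+-a,a^+-x^\star\rangle-\frac{m_k}2\|a^+-a\|^2. \tag{2.4}$$

A descent to $v$ splits the mass $m_k$ into $m_{k-1}$ and $\nu_{k-1}$, both located at $a^+$. It therefore changes $\Psi$ by $\langle\delta_v,a^+-x^\star\rangle$.

For an ascent, let $a'$ be the merged vector. The new value of $\delta_u$ is $\delta_u+\theta_k(s_u-a^+)$, and we have

$$m_{k+1}\|a'-x^\star\|^2+\theta_k\|s_u-a^+\|^2=m_k\|a^+-x^\star\|^2+\nu_k\|s_u-x^\star\|^2 .$$

The quadratic terms cancel, so the change in $\Psi$ is

$$\langle\delta_u,s_u-a^+\rangle-\langle\delta_u,s_u-x^\star\rangle=-\langle\delta_u,a^+-x^\star\rangle .$$

The expected change caused by the move is thus

$$\frac1{N_u}\Big\langle\sum_{v\text{ child of }u}(y_v-y_v^\star)-(y_u-y_u^\star),\ a^+-x^\star\Big\rangle. \tag{2.5}$$

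If $u$ is not a leaf, then $\sum_vy_v^\star=y_u^\star$, and (2.5) cancels the first term of (2.4). At leaf $i$, we have $y_i^\star=p_i$, and the proximal step gives $m_0(a^+-a)=-(g+w^+-y_i)/N_i$. Adding (2.4) and (2.5) proves (2.3). ∎

We allow the gradient estimators of [1], whose defining conditions originate in [19].

**Assumption 2.4.** Node $i$ has a random quantity $\phi_i\ge0$, with deterministic initial value $\phi_i^1$, that changes only when its estimator is called. There are constants $A_i,B_i,C_i,\sigma_i\ge0$ and $\varrho_i\in(0,1]$ such that, conditionally on the past, a call at $a$ satisfies

$$\begin{aligned}
\mathbb Eg&=\nabla f_i(a),\\
\mathbb E\|g-\nabla f_i(x^\star)\|^2&\le2A_iD_{f_i}(a)+B_i\phi_i+2\sigma_i^2,\\
\mathbb E\phi_i^+&\le(1-\varrho_i)\phi_i+2C_iD_{f_i}(a).
\end{aligned}$$

Write $\bar L_i=L_i+A_i+B_iC_i/\varrho_i$, and let $\zeta_i$ be a known upper bound on $(B_i\phi_i^1/\varrho_i)^{1/2}$. Exact gradients satisfy the assumption with $\bar L_i=2L_i$ and $\zeta_i=\sigma_i=0$.

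**Lemma 2.5.** Let Assumptions 2.1 and 2.4 hold, and let $\sum_ip_i=0$. Suppose that $\omega_u\ge J(1+\ln V)$ for all $u\ne o$ and that $\mu N_i\ge4\bar L_i$ for all $i$. Then

$$\Delta\le4\mu\|a^1-x^\star\|^2+4\sum_{u\ne o}\frac{\|y_u^1-y_u^\star\|^2}{\nu_{k(u)}\omega_u^2}+\sum_i\frac{4\zeta_i^2}{\mu N_i^2}+\sum_i\frac{32\sigma_i^2}{\mu N_i}. \tag{2.6}$$

In expectation, Algorithm 1 sends at most $V+8\sum_{u\ne o}\ell_{k(u)}\omega_u$ messages and performs at most $4N_i$ updates at leaf $i$.

*Proof.* We first bound the cost. By (W2), each excursion visits a given leaf with probability at least $\pi=(1+\ln V)/N_o$. Hence

$$\mathbb ET_0\le\sum_{t\ge0}\min\{1,Ve^{-\pi t}\}\le1+N_o,$$

and so $\mathbb E(T_0+T)\le4N_o$. By (W1), an excursion contains on average $N_i/N_o$ steps at leaf $i$ and $2\omega_u/N_o$ crossings of the edge above $u$. The excursions of the walk are i.i.d., and $T_0+T$ is a stopping time for them. Wald's identity gives both cost bounds.

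Next, define

$$\Upsilon=\Psi+\sum_i\frac{\eta_iB_i\phi_i}{N_i\varrho_i}\ge0 .$$

By induction, $\Upsilon$ is integrable after any fixed number of steps. At a non-leaf it does not increase in expectation. At leaf $i$, put $e=g-\nabla f_i(x^\star)$. Convexity and Young's inequality give

$$\begin{aligned}
\langle w^+-w_i^\star,a^+-x^\star\rangle&\ge D_{h_i}(a^+),\\
\mathbb E\langle e,a-x^\star\rangle&\ge D_{f_i}(a),\\
-\langle e,a^+-a\rangle&\le\eta_i\|e\|^2+\frac{\|a^+-a\|^2}{4\eta_i}.
\end{aligned}$$

Insert these in (2.3) and apply Assumption 2.4. The terms containing $\phi_i$ cancel. Conditionally on the past, we obtain

$$\begin{aligned}
N_i\,\mathbb E[\Upsilon^+-\Upsilon]\le{}&-\mathbb ED_{h_i}(a^+)-\Big(1-2\eta_i\big(A_i+\tfrac{B_iC_i}{\varrho_i}\big)\Big)D_{f_i}(a)-\frac{\mathbb E\|a^+-a\|^2}{4\eta_i}+2\eta_i\sigma_i^2\\
\le{}&-\tfrac14\mathbb ED_i(a^+)+2\eta_i\sigma_i^2 .
\end{aligned}$$

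The last line uses $\eta_i\bar L_i\le1/4$ and (2.2). Sum up to the earlier of step $t$ and termination, and let $t\to\infty$. Monotone convergence and the bound on the number of updates give

$$\mathbb E\sum_i\frac1{N_i}\sum_{\text{updates at }i}D_i(a^+)\le4\Upsilon^1+\sum_i\frac{32\sigma_i^2}{\mu N_i}. \tag{2.7}$$

Initially no vertex is open. Since $m_J\le2\mu$ and $\theta_k\ge\nu_k/2$, the right side of (2.7) is at most that of (2.6).

It remains to compare $\Delta$ with the left side of (2.7). Continue the walk indefinitely. For an update at leaf $i$, let $H$ count the subsequent visits to $o$ before the next step at $i$. The resulting point $a^+$ occurs at most $H$ times in the average defining $\hat x_i$. By convexity and nonnegativity,

$$D_i(\hat x_i)\le\frac1T\sum_{\text{updates at }i}H\,D_i(a^+).$$

The history up to an update determines both $a^+$ and whether the update precedes termination. Conditionally on this history, $H$ has mean $N_o/N_i$ by (W1). Taking expectations and using $T\ge N_o$ completes the proof. ∎

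## 3. Algorithm Variants

By (2.1), a tree edge contributes to (2.6) in proportion to $|\partial\mathcal C_u|^2/\omega_u^2$, and its cost is proportional to $\ell_{k(u)}\omega_u$. Balancing the two leads to the quantity

$$\gamma_u=\big(\ell_{k(u)}\,|\partial\mathcal C_u|\big)^{2/3}.$$

### 3.1. Token-PD with a Degree-Adapted Hierarchy

The leaves alone contribute at least $S$ to $\sum_u\gamma_u$. The next lemma, proved in Appendix A, shows that the whole tree need only cost a constant factor more.

**Lemma 3.1.** There are universal constants $b\ge8$ and $c_0$ with the following property. Every connected graph has a hierarchy with $\ell_k=3b^{k+1}$ and $b^{J-1}<V$, in which all non-root clusters are proper subsets of $\mathcal V$ and

$$\sum_{u\ne o}2^{k(u)}\gamma_u\le c_0S .$$

**Theorem 3.2.** Let Assumptions 2.1, 2.2 and 2.4 hold, and let $0<\epsilon\le\Lambda R$. Given $\mathcal G$ and the constants in these assumptions, Algorithm 1 can be tuned to achieve $\Delta\le\epsilon$ with

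$$O\big(\|d\|_{2/3}\,\Lambda R/\epsilon\big)$$

expected messages. The expected number of estimator and proximal calls, summed over all nodes, is

$$O\Bigg(\frac{\|d\|_{2/3}\Lambda R+R^2\sum_i\bar L_i+R\big(\sum_i\zeta_i^{2/3}\big)^{3/2}}{\epsilon}+\frac{R^2\big(\sum_i\sigma_i\big)^2}{\epsilon^2}\Bigg).$$

*Proof.* Use the hierarchy of Lemma 3.1 and start from $a^1=0$ and $y_u^1=0$. For a universal constant $c_1$ to be fixed, set

$$\mu=\frac{\epsilon}{16R^2},\qquad \nu_k=\frac{\mu}{2^{k+1}},\qquad \tau=\frac{c_1\sqrt S\,\Lambda R}{\epsilon},\qquad \omega_u=\frac{\tau\gamma_u}{\ell_{k(u)}},$$

$$q_i=\frac{4\bar L_i}{\mu}+\frac{16R}{\epsilon}\,\zeta_i^{2/3}\Big(\sum_j\zeta_j^{2/3}\Big)^{1/2}+\frac{2048R^2}{\epsilon^2}\,\sigma_i\sum_j\sigma_j .$$

We have $|\partial\mathcal C_u|\ge1$, $\ell_k\le3bV$ and $\tau\ge c_1\sqrt V$. Therefore $\omega_u\ge c_1(3b)^{-1/3}V^{1/6}$. Also, $J\le1+\ln V$ and $2^J\le2V^{1/3}$. We can thus choose $c_1$ so that, for every graph,

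$$\omega_u\ge J(1+\ln V),\qquad \omega_u^2\ge2^J,\qquad c_1^2\ge512c_0. \tag{3.1}$$

Lemma 2.5 now applies. The first term of (2.6) is at most $\epsilon/4$. Since $N_i\ge q_i$, so are the third and the fourth. By (2.1) and the identity $|\partial\mathcal C_u|^2/\omega_u^2=\gamma_u/\tau^2$, the second is at most

$$4\Lambda^2\sum_{u\ne o}\frac{|\partial\mathcal C_u|^2}{\nu_{k(u)}\omega_u^2}=\frac{8\Lambda^2}{\mu\tau^2}\sum_{u\ne o}2^{k(u)}\gamma_u\le\frac{128c_0}{c_1^2}\,\epsilon\le\frac\epsilon4. \tag{3.2}$$

Hence $\Delta\le\epsilon$. The expected number of messages is at most $V+8c_0\tau S$. The expected number of leaf updates is at most $4c_0\tau S+4\sum_iq_i$. These are the stated bounds. ∎

The hierarchy depends only on $\mathcal G$, and its construction is not charged. The constant $c_0$ supplied by Appendix A is enormous, so Theorem 3.2 is a statement about growth rates. For a particular network, Lemma 2.5 gives explicit bounds for any chosen hierarchy.

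### 3.2. Stochastic and SAGA Token-PD

Suppose that $f_i$ is an average of $K_i$ convex $L_i$-smooth components. Assumption 2.4 is verified for the following estimators in [1, Sec. 3]. The verification does not depend on how the query points are generated.

- A uniformly sampled component gradient has $\bar L_i=3L_i$ and $\zeta_i=0$. Here $\sigma_i^2$ is its variance at $x^\star$.
- SAGA, initialized at zero, has $\bar L_i=5L_i$ and $\sigma_i=0$. If $D_{f_i}(0)\le W_1$, one may take $\zeta_i^2=4K_iL_iW_1$.

Both estimators attain the message bound of Theorem 3.2, because additional local steps require no communication. For example, take $K_i=K$, $L_i=L$ and $R,\Lambda,W_1=O(1)$. The SAGA variant then evaluates

$$O\Big(VK+\frac{\|d\|_{2/3}+VL+V^{3/2}\sqrt{LK}}{\epsilon}\Big)$$

component gradients over the whole network. We do not claim that this oracle count is optimal. The accelerated method of [1] has a better dependence on $\epsilon$.

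### 3.3. Restarted Token-PD

A small Bregman divergence does not by itself force the nodes to agree. To see that the preceding rate is not an artifact of the criterion, consider the penalized gap

$$\Gamma(x_1,\dots,x_V)=\sum_i\big(F_i(x_i)-F_i(x^\star)\big)+2\Lambda\sum_{(i,j)\in\mathcal E}\|x_i-x_j\| .$$

Since $\sum_i\langle p_i,x_i-x^\star\rangle=\sum_{(i,j)\in\mathcal E}\langle\lambda^\star_{ij},x_i-x_j\rangle$, we have

$$\Gamma\ge\sum_iD_i(x_i)+\Lambda\sum_{(i,j)\in\mathcal E}\|x_i-x_j\|. \tag{3.3}$$

Thus $\Gamma$ controls the disagreement and the absolute objective error.

**Theorem 3.3.** Let Assumptions 2.1 and 2.2 hold with known graph and constants, and let $0<\epsilon\le\Lambda R$. With exact gradients and messages of unrestricted length, outputs satisfying $\mathbb E\Gamma\le\epsilon$ can be computed using

$$O\Big(\|d\|_{2/3}\,\frac{\Lambda R}{\epsilon}\,\log\frac{V\Lambda R}{\epsilon}\Big)$$

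expected messages.

*Proof.* We penalize disagreement quadratically along the tree, and solve the penalized problem by restarting Algorithm 1.

*The penalized problem.* Keep the parameters from the proof of Theorem 3.2. Put $\kappa_o=\mu$ and $\kappa_u=\mu2^{-k(u)}\omega_u^2$ for $u\ne o$. Write $v\preceq u$ if $v$ is $u$ or a descendant of $u$. By (3.1) and (3.2),

$$\sum_{u\succeq i,\ u\ne o}\frac{\mu}{\kappa_u}\le1\quad\text{for every leaf }i,\qquad \Lambda^2\sum_{u\ne o}\frac{|\partial\mathcal C_u|^2}{\kappa_u}\le\frac{\epsilon}{32}. \tag{3.4}$$

Let $z=(z_u)$ have one block in $\mathbb R^n$ per tree vertex, and put $P_iz=\sum_{u\succeq i}z_u/\sqrt{\kappa_u}$. Then $P_iP_i^\top=\alpha_iI$ with $\alpha_i\le2/\mu$. Let $\bar z$ minimize

$$\sum_i\Big[F_i(P_iz)+\frac{\|z\|^2}{2V}\Big], \tag{3.5}$$

and set $\bar x_i=P_i\bar z$.

Taking $z_o=\sqrt\mu\,x^\star$ and all other blocks zero shows that the minimum is at most $\sum_iF_i(x^\star)+\epsilon/32$. Moreover, (3.4) gives

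$$2\Lambda\sum_{(i,j)\in\mathcal E}\|\bar x_i-\bar x_j\|\le2\Lambda\sum_{u\ne o}\frac{|\partial\mathcal C_u|\,\|\bar z_u\|}{\sqrt{\kappa_u}}\le\frac{\|\bar z\|^2}4+\frac\epsilon8 .$$

Hence $\Gamma(\bar x)+\|\bar z\|^2/4\le5\epsilon/32$. In particular, $\Gamma(\bar x)\le\epsilon/4$ and $\|\bar z\|^2\le\epsilon$.

The map $z\mapsto(P_iz)_i$ is onto, because each leaf has its own block. The optimality condition therefore provides $\bar p_i\in\partial F_i(\bar x_i)$ with

$$\sum_{i\in\mathcal C_u}\bar p_i=-\sqrt{\kappa_u}\,\bar z_u\quad\text{for all }u. \tag{3.6}$$

*One run.* Problem (3.5) has the form (1.1) in the common variable $z$. Its regularizers are $h_i\circ P_i$, whose proximal maps are available through

$$\operatorname{prox}_{\eta h_i\circ P_i}(z)=z+\alpha_i^{-1}P_i^\top\big(\operatorname{prox}_{\eta\alpha_ih_i}(P_iz)-P_iz\big).$$

Its optimal local subgradients are $P_i^\top\bar p_i+\bar z/V$. By (3.6), their sum over $\mathcal C_u$ is $Y_u\bar z$, where $Y_u$ is the known linear map

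$$(Y_uz)_v=\frac{|\mathcal C_u|}{V}z_v-\begin{cases}z_v,&v\preceq u,\\ \sqrt{\kappa_u/\kappa_v}\;z_u,&v\succ u,\\ 0,&\text{otherwise.}\end{cases}$$

The first inequality in (3.4) implies that, for every $e$,

$$\sum_{u\ne o}\frac\mu{\kappa_u}\|Y_ue\|^2\le2\sum_{u\ne o}\frac\mu{\kappa_u}\Big[\frac{|\mathcal C_u|}V\|e\|^2+\sum_{v\preceq u}\|e_v\|^2+\frac{2\kappa_u}\mu\|e_u\|^2\Big]\le8\|e\|^2. \tag{3.7}$$

Given a commonly known $z^0$, run Algorithm 1 on (3.5) from $a^1=z^0$ and $y_u^1=Y_uz^0$. Use the masses $\mu'=1/32$ and $\nu_k'=2^{-k}/64$, the rates $128\omega_u$, and local rates large enough for Lemma 2.5.

Let $\hat z^i$ be the output of node $i$, and let $\bar D_i$ be the divergence of $F_i$ at $(\bar x_i,\bar p_i)$. From (2.6) and (3.7),

$$\mathbb E\sum_i\Big[\bar D_i(P_i\hat z^i)+\frac{\|\hat z^i-\bar z\|^2}{2V}\Big]\le\Big(\frac18+\frac{4\cdot64\cdot8}{128^2}\Big)\|z^0-\bar z\|^2=\frac{\|z^0-\bar z\|^2}4. \tag{3.8}$$

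Thus the mean of the $\hat z^i$ has expected squared distance at most $\|z^0-\bar z\|^2/2$ from $\bar z$. Computing and distributing this mean takes $2(V-1)$ messages.

*Restarts.* Begin with $z^0=0$ and restart from the mean after each run. At run $t$, the left side of (3.8) is at most $2^{-t}\epsilon$. The points $\hat x_i=P_i\hat z^i$ then satisfy $\mathbb E\|\hat x_i-\bar x_i\|\le8R\sqrt{V2^{-t}}$, and

$$\Gamma(\hat x)\le\Gamma(\bar x)+\sum_i\Big[\bar D_i(\hat x_i)+\big(\|\bar p_i\|+2\Lambda d_i\big)\|\hat x_i-\bar x_i\|\Big].$$

By (3.6), $\|\bar p_i\|\le\omega_i\sqrt{\mu\epsilon}=O(\Lambda d_i\sqrt S)$. Hence $t=O(\log(V\Lambda R/\epsilon))$ runs give $\mathbb E\Gamma\le\epsilon$. Each run uses $O(\|d\|_{2/3}\Lambda R/\epsilon)$ expected messages. ∎

## 4. Message Complexity Lower Bound

A *protocol* knows the graph, the dimension and the problem constants, and has a shared random seed. Its execution is a sequence of events, called the *schedule*. In each event, one node either makes a local oracle call or sends a message. A call may request a value, a gradient or subgradient, or a proximal point with any step size.

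The queries, message contents and final output of a node are arbitrary measurable functions of the seed, the schedule so far, its own oracle answers and the messages it has received. The next event may be selected by any measurable rule. Idle time slots can be represented by dummy calls.

We require the expected number of events to be bounded by some finite $Z$ that does not depend on the dimension. There is no other limit on local computation or message length. The algorithms of Sec. 3 meet this requirement.

**Theorem 4.1.** Fix a connected graph, $R,\Lambda>0$ and $M\ge S$. Consider a protocol that sends at most $M$ messages in expectation on every instance satisfying Assumptions 2.1 and 2.2. Allow each message to be heard by all nodes. Then, in every sufficiently large dimension, there is such an instance with all $f_i=0$ for which

$$\Delta\ge\frac{\|d\|_{2/3}\,\Lambda R}{480\,M}.$$

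In this instance, every $h_i$ is differentiable at $x^\star$, and $\sum_iD_i(0)\le\|d\|_{2/3}\Lambda R/(20M)$.

*Proof.* Each node receives its own chain. The node holds the odd links of that chain, and each of its neighbors holds a copy of the even links.

*The instance.* Set

$$T_i=\Big\lceil\frac{4Md_i^{2/3}}{S}\Big\rceil,\qquad \alpha=\frac{RS^{3/2}}{150M^2},\qquad \beta_i=\frac{\alpha\sqrt{T_i}}{d_i},\qquad \rho_i=\frac{\Lambda}{2\beta_i\sqrt{T_i}} .$$

Since $M\ge S$, we have $T_i\le5Md_i^{2/3}/S$, and hence $4M\le\sum_iT_i\le5M$.

Draw a uniformly random orthonormal family $\{e_{i,t}:i\in\mathcal V,\ 1\le t\le2T_i\}$ in $\mathbb R^n$, and put $e_{i,2T_i+1}=0$. For $1\le t\le2T_i$, define the link

$$\psi_{i,t}(x)=\tfrac12\big(\langle e_{i,t}-e_{i,t+1},x\rangle-\beta_i\big)_+^2 .$$

For $\|x\|\le R$, let

$$h_j(x)=d_j\rho_j\sum_{t\text{ odd}}\psi_{j,t}(x)+\sum_{i\in\mathcal N_j}\rho_i\Big(-\beta_i\langle e_{i,1},x\rangle+\sum_{t\text{ even}}\psi_{i,t}(x)\Big). \tag{4.1}$$

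Outside this ball, let $h_j=+\infty$. On the ball, the subgradient oracle returns the gradient of (4.1). Outside it, value and subgradient calls report only infeasibility.

*The saddle point.* Put $x^\star=\sum_{i,t}2\beta_i(2T_i+1-t)e_{i,t}$. Then

$$\|x^\star\|^2\le32\sum_i\beta_i^2T_i^3=32\alpha^2\sum_i\frac{T_i^4}{d_i^2}\le\frac{20000\,\alpha^2M^4}{S^3}<R^2 .$$

At $x^\star$, every link of chain $i$ has $\langle e_{i,t}-e_{i,t+1},x^\star\rangle=2\beta_i$. Let $r_i=\rho_i\beta_i\sum_t(-1)^{t+1}e_{i,t}$. Differentiating (4.1) gives

$$\nabla h_i(x^\star)=\sum_{j\in\mathcal N_i}(r_i-r_j).$$

The vectors $r_i$ are mutually orthogonal, with $\|r_i\|^2=\Lambda^2/2$. Assumption 2.2 therefore holds with $\lambda^\star_{ij}=r_i-r_j$.

Suppose that $s=\langle e_{i,t}-e_{i,t+1},x\rangle$ satisfies $|s|\le\beta_i$. The divergence of $\psi_{i,t}$ between $x$ and $x^\star$ is then $\frac32\beta_i^2-\beta_is\ge\frac12\beta_i^2$. Each such odd link contributes to $D_i(x)$ at least

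$$\tfrac12d_i\rho_i\beta_i^2=\frac{\alpha\Lambda}4, \tag{4.2}$$

and this amount is the same for all nodes. Taking $x=0$ and counting all links gives $\sum_iD_i(0)=\frac32\alpha\Lambda\sum_iT_i\le\frac{15}2\alpha\Lambda M$. This is the claimed bound on the initial divergence.

*Information gained from messages.* Fix the seed and any schedule with at most $8Z$ events. At each point of the schedule, let $M_i$ be the number of messages sent so far by node $i$. Call the following vectors *visible* to node $j$, ignoring indices out of range:

$$\mathcal U_j=\{e_{i,t}:i\in\mathcal V,\ t\le2M_i+1\}\cup\{e_{j,2M_j+2}\}.$$

Define a truncated run along this schedule. Calls by node $j$ are answered using a function $\tilde h_j$, obtained from $h_j$ by deleting

- its odd links $\psi_{j,t}$ with $t\ge2M_j+3$;
- the even links $\psi_{i,t}$, for $i\in\mathcal N_j$, with $t\ge2M_i+2$.

The function $\tilde h_j$ depends only on vectors visible to $j$. The deleted links involve only invisible vectors.

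In the truncated run, everything node $j$ knows is a function of $\mathcal U_j$. This follows by induction on events. An oracle answer depends only on the query and on $\tilde h_j$. A message from $j$ depends only on $\mathcal U_j$, and once $M_j$ has been incremented, those vectors are visible to every node.

The *test points* of node $j$ are its proximal answers, together with those of its value queries, subgradient queries and final output that lie in the ball. A test point $x$ has norm at most $R$ and is a function of the current $\mathcal U_j$. The index set of $\mathcal U_j$ is fixed by the schedule. Conditionally on $\mathcal U_j$, each invisible vector $e$ is uniform on the unit sphere of a subspace of dimension at least $n-10M$. Therefore

$$\Pr\Big(|\langle e,x\rangle|\ge\tfrac12\min_i\beta_i\Big)\le\frac{4R^2}{(n-10M)\min_i\beta_i^2}. \tag{4.3}$$

The numbers of schedules, test points and vectors do not depend on $n$. For large $n$, a union bound shows that, with probability at least $7/8$, the event in (4.3) occurs for none of them. By Markov's inequality, the actual schedule has at most $8Z$ events with probability at least $7/8$. Let $\mathcal A$ be the event that both statements hold, so that $\Pr(\mathcal A)\ge3/4$.

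On $\mathcal A$, every deleted link vanishes in a neighborhood of the corresponding test point. The value and subgradient answers for $h_j$ and $\tilde h_j$ then agree. A proximal answer for $\tilde h_j$ is a local minimizer of the true proximal objective, and hence its unique global minimizer. By induction, the actual run coincides with the truncated run along the actual schedule.

*The final error.* If an output lies outside the ball, its divergence is infinite. Otherwise, on $\mathcal A$, at least $T_i-M_i-1$ odd links of chain $i$ contribute the amount (4.2) to $D_i(\hat x_i)$. Since $V\le S\le M$,

$$\sum_iD_i(\hat x_i)\ge\frac{\alpha\Lambda}4\Big(3M-\sum_iM_i\Big)\quad\text{on }\mathcal A .$$

Divergences are nonnegative and $\mathbb E\sum_iM_i\le M$. Averaging over the instance and the seed gives

$$\mathbb E\sum_iD_i(\hat x_i)\ge\frac{\alpha\Lambda}4\Big(\frac{9M}4-M\Big)=\frac{S^{3/2}\Lambda R}{480M}.$$

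Some fixed orthonormal family attains at least this average. ∎

**Corollary 4.2.** Fix a connected graph, known constants $R,\Lambda,L_i$, and $0<\epsilon\le\Lambda R/500$. Among protocols that achieve $\Delta\le\epsilon$ under Assumptions 2.1 and 2.2 in all dimensions, the minimax expected number of messages is

$$\Theta\big(\|d\|_{2/3}\,\Lambda R/\epsilon\big).$$

This holds both for messages between neighbors and for messages heard by all nodes. For the criterion $\mathbb E\Gamma\le\epsilon$, it holds up to a factor $O(\log(V\Lambda R/\epsilon))$.

*Proof.* Take $M=\|d\|_{2/3}\Lambda R/(500\epsilon)$, which is at least $S$. Theorem 4.1 gives $\Delta>\epsilon$, and (3.3) then gives $\mathbb E\Gamma>\epsilon$. The upper bounds are Theorems 3.2 and 3.3 with exact gradients. ∎

For this choice of $M$, the hard instance has $\sum_iD_i(0)\le25\epsilon\le\Lambda R$. It therefore meets the full initialization condition of [1] with $W_1=\max\{R^2,\Lambda^2\}$.

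## 5. Conclusions

Under the edgewise multiplier bound and Bregman criterion of [1], the dimension-free message complexity on a known graph is $\Theta(\|d\|_{2/3}\Lambda R/\epsilon)$ for $\epsilon\le\Lambda R/500$. The dependence on $\epsilon$ in [1] cannot be improved, while its graph factor $E^2$ can be lowered to $\|d\|_{2/3}$ and no further. Diameter and expansion can affect the size of the multipliers for a particular data set. Once that size is bounded, they do not affect the order of the minimax message count.

Three questions remain. We do not know whether one algorithm can combine the optimal message count with the $O(E/\epsilon)$ rounds of [1]. We also do not know whether the logarithm in Theorem 3.3 is necessary. Finally, a version of Lemma 3.1 with a moderate constant would make the upper bound informative for networks of practical size.

## Appendix A. Proof of Lemma 3.1

Let $b=960^{30}$, and let $\mathcal B(i,r)$ be the closed ball of radius $r$ about $i$ in $\mathcal G$.

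*Construction.* Independently for each $k\ge1$, draw a radius $r_k$ uniformly from $[2b^k,3b^k]$, and draw i.i.d. labels $U_j^k$, $j\in\mathcal V$, uniformly from $(0,1)$. Put $\pi_0(i)=i$, and let $\pi_k(i)$ be the node with the smallest level-$k$ label in $\mathcal B(\pi_{k-1}(i),r_k)$. This applies the partition rule of [16] from the bottom up.

The level-$k$ clusters are the fibers of $\pi_k$, and each is hosted at the common value of $\pi_k$. These partitions are nested. The hosts of a level-$k$ cluster and its parent are at distance at most $\ell_k=3b^{k+1}$. Let $J$ be the first level with a single cluster. There is a single cluster whenever $b^k\ge V$, so $b^{J-1}<V$.

*Separation of an edge.* Fix a node $i$ and a neighbor $j$. List the nodes as $i_1=i,i_2,\dots,i_V$ in nondecreasing order of distance from $i$, and put $n_k=|\mathcal B(i,b^k)|$. Let $Y_m^k$ be the smallest level-$k$ label among $i_1,\dots,i_m$. Call $m\ge2$ a *record* at level $k$ if $U^k_{i_m}<Y^k_{m-1}$.

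Both $\pi_{k-1}(i)$ and $\pi_{k-1}(j)$ lie within distance $s_k=5b^{k-1}$ of $i$. Their balls of radius $r_k$ therefore contain $\mathcal B(i,r_k-s_k)$ and are contained in $\mathcal B(i,r_k+s_k)$. Note that $b^k\le r_k-s_k$ and $r_k+s_k\le b^{k+1}$.

If $\pi_k(i)\ne\pi_k(j)$, then the smallest label in the outer ball lies outside the inner ball. Hence the annulus contains a record. Its first record $m$ satisfies

$$n_k<m\le n_{k+1},\qquad |\operatorname{dist}(i,i_m)-r_k|\le s_k,\qquad U^k_{\pi_k(i)}\le Y^k_{m-1}.$$

The last inequality holds because $Y^k_{m-1}$ is the smallest label in the inner ball.

Let $I_{k,m}$ indicate that $m$ is a record at level $k$ and that $|\operatorname{dist}(i,i_m)-r_k|\le s_k$. Define

$$X_k=\sum_{n_k<m\le n_{k+1}}I_{k,m},\qquad X_k'=\sum_{n_k<m\le n_{k+1}}I_{k,m}\,(Y^k_{m-1})^{2/5}.$$

These variables depend only on the randomness of level $k$. Separation at level $k$ implies separation at all lower levels. Therefore, for $k\ge1$,

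$$\mathbf 1\{\pi_k(i)\ne\pi_k(j)\}\,\big(U^k_{\pi_k(i)}\big)^{2/5}\le X_1\cdots X_{k-1}X_k'. \tag{A.1}$$

The condition on the radius has probability at most $10/b$. Independently, $m$ is a record with probability $1/m$. Using $\ln x\le12x^{1/30}$, we get

$$\mathbb EX_k\le\frac{10}b\ln\frac{n_{k+1}}{n_k}\le\frac{120}b\Big(\frac{n_{k+1}}{n_k}\Big)^{1/30}.$$

Given $Y^k_{m-1}$, the probability that $m$ is a record equals $Y^k_{m-1}$. Also, $\mathbb E(Y^k_{m-1})^2=2/(m(m+1))$. Jensen's inequality then gives

$$\mathbb EX_k'\le\frac{10}b\sum_{n_k<m\le V}\mathbb E(Y^k_{m-1})^{7/5}\le\frac{20}b\sum_{m>n_k}m^{-7/5}\le\frac{50}b\,n_k^{-2/5}.$$

By independence and telescoping, the right side of (A.1) has expectation at most $(120/b)^kn_k^{-11/30}$.

If $n_k=V$, then $X_k'=0$. Otherwise, connectivity gives $n_k\ge b^k$, and simplicity gives $n_k\ge d_i$. Since $11/30=1/3+1/30$ and $120\,b^{-1/30}=1/8$, in both cases

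$$\mathbb E\Big[\mathbf 1\{\pi_k(i)\ne\pi_k(j)\}\,\big(U^k_{\pi_k(i)}\big)^{2/5}\Big]\le(8b)^{-k}d_i^{-1/3}. \tag{A.2}$$

*Summing over clusters.* For a cluster $\mathcal C$ at level $k\ge1$, let $U_{\mathcal C}$ be the level-$k$ label of its host. Summing (A.2) over all ordered pairs of neighbors gives

$$\mathbb E\sum_{\mathcal C}|\partial\mathcal C|\,U_{\mathcal C}^{2/5}\le(8b)^{-k}S .$$

Distinct clusters have distinct hosts, so $\mathbb E\sum_{\mathcal C}U_{\mathcal C}^{-4/5}\le5V\le5S$. Hölder's inequality now yields

$$\mathbb E\sum_{\mathcal C}|\partial\mathcal C|^{2/3}\le\Big(\mathbb E\sum_{\mathcal C}U_{\mathcal C}^{-4/5}\Big)^{1/3}\Big(\mathbb E\sum_{\mathcal C}|\partial\mathcal C|\,U_{\mathcal C}^{2/5}\Big)^{2/3}\le2S\,(8b)^{-2k/3}.$$

The final bound also holds at level $0$, where the left side equals $S$. Multiplying by $2^k\ell_k^{2/3}$ and summing over $k$, we obtain

$$\mathbb E\sum_{u\ne o}2^{k(u)}\gamma_u\le2(3b)^{2/3}S\sum_{k\ge0}2^{-k}=4(3b)^{2/3}S .$$

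Some outcome is no larger than this expectation. This proves the lemma with $c_0=4(3b)^{2/3}$. ∎

## References

1. K. Rajawat and C. Kumar, *A primal-dual framework for decentralized stochastic optimization*, arXiv:2012.04402, 2020.
2. G. Lan, S. Lee, and Y. Zhou, *Communication-efficient algorithms for decentralized and stochastic optimization*, Math. Program., 180 (2020).
3. G. Lan, Y. Ouyang, and Y. Zhou, *Graph topology invariant gradient and sampling complexity for decentralized and stochastic optimization*, arXiv:2101.00143, 2021.
4. Y. Arjevani and O. Shamir, *Communication complexity of distributed convex learning and optimization*, NeurIPS, 2015.
5. K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, *Optimal algorithms for non-smooth distributed optimization in networks*, NeurIPS, 2018.
6. E. Wei and A. Ozdaglar, *On the O(1/k) convergence of asynchronous distributed alternating direction method of multipliers*, IEEE GlobalSIP, 2013.
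7. G. Lan and Y. Zhou, *Asynchronous decentralized accelerated stochastic gradient descent*, arXiv:1809.09258, 2018.
8. A. van Elst, O. Fercoq, I. Colin, and S. Clémençon, *Fast and efficient asynchronous gossip algorithm for robust and non-smooth convex decentralized learning*, arXiv:2601.20571, 2026.
9. X. Mao, K. Yuan, Y. Hu, Y. Gu, A. H. Sayed, and W. Yin, *Walkman: A communication-efficient random-walk algorithm for decentralized optimization*, IEEE Trans. Signal Process., 68 (2020).
10. H. Hendrikx, *A principled framework for the design and analysis of token algorithms*, AISTATS, 2023.
11. Y. Lin, Y. Kuang, A. Alacaoglu, and M. P. Friedlander, *Decentralized optimization with topology-independent communication*, arXiv:2509.14488, 2025.
12. B. Woodworth and N. Srebro, *Tight complexity bounds for optimizing composite objectives*, NeurIPS, 2016.
13. A. Defazio, *A simple practical accelerated method for finite sums*, NeurIPS, 2016.
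14. A. Chambolle, M. J. Ehrhardt, P. Richtárik, and C.-B. Schönlieb, *Stochastic primal-dual hybrid gradient algorithm with arbitrary sampling and imaging applications*, SIAM J. Optim., 28 (2018).
15. F. Xue and H. Zhang, *A frugal primal-dual splitting with minimal lifting over arbitrary rooted trees*, arXiv:2607.18932, 2026.
16. G. Calinescu, H. Karloff, and Y. Rabani, *Approximation algorithms for the 0-extension problem*, SIAM J. Comput., 34 (2005).
17. J. Fakcharoenphol, S. Rao, and K. Talwar, *A tight bound on approximating arbitrary metrics by tree metrics*, J. Comput. System Sci., 69 (2004).
18. D. A. Levin and Y. Peres, *Markov Chains and Mixing Times*, 2nd ed., American Mathematical Society, 2017.
19. E. Gorbunov, F. Hanzely, and P. Richtárik, *A unified theory of SGD: Variance reduction, sampling, quantization and coordinate descent*, AISTATS, 2020.
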